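# Confidence of Aggregate Stochastic Gradient Descent without Concentration Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Bockermann stated that averaging independent runs of stochastic gradient descent yields a solution whose confidence is governed by the number of runs. We give a short, self-contained proof of their theorem, with the same steplengths and constants. The proof tracks one affine function of the squared distance to the optimum, and needs no regret bound, online-to-batch conversion, or Hoeffding–Azuma inequality. It also shows that a bounded second moment of the stochastic subgradients suffices, and that the number of runs need not depend on the accuracy.

## 1 Introduction

A simple way to make stochastic gradient descent (SGD) more reliable is to run it several times independently and average the outputs. Lee and Bockermann [5, Theorem 2], building on Nesterov and Vial [8], specify how long and how numerous the runs should be for a given accuracy and confidence.

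Guarantees of this kind are usually proved in two stages. One first bounds the regret along each sample path, and then controls the randomness with a concentration inequality.

We replace both stages by one calculation. If a quantity stays between $1/2$ and $1$, an additive decrease in its conditional mean is also a multiplicative decrease, and multiplying over the steps bounds an exponential moment. On a compact domain, the squared distance to the optimum supplies such a quantity.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product.

### 1.1 Confidence of a Single Run

The setting is that of [5]. Let $\mathcal W\subset\mathbb R^p$ be compact and convex, and let $w^*$ minimize the convex risk $f(w)=\mathbb E[F(w;\xi)]$ over $\mathcal W$, where $\xi\sim P$. Starting from $w_1\in\mathcal W$, a run draws independent samples $\xi_1,\xi_2,\dots$ from $P$ and computes

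$$w_{t+1}:=\Pi_{\mathcal W}\big(w_t-\eta_tG(w_t;\xi_t)\big),\qquad \eta_t:=\frac{D}{V\sqrt t}. \tag{1}$$

Here $\Pi_{\mathcal W}$ is the Euclidean projection and $G$ is an unbiased stochastic subgradient. The constants $D:=\sup_{w\in\mathcal W}\|w-w_1\|$ and $V:=\sup_{w\in\mathcal W,\,\xi}\|G(w;\xi)\|$ are positive and finite. About $G$ and $V$ we will use only that

$$g(w):=\mathbb E[G(w;\xi)]\in\partial f(w)\quad\text{and}\quad \mathbb E\|G(w;\xi)\|^2\le V^2\qquad\text{for all } w\in\mathcal W. \tag{2}$$

Both theorems below therefore hold for any $V$ satisfying (2), even if $G$ is unbounded. The first is proved in Appendix A.

**Theorem 1 (Exponential Moment of a Single Average).** *For every $T\ge1$, the average $\bar w_T=\frac1T\sum_{t=1}^Tw_t$ satisfies*

$$\mathbb E\exp\left(\frac{\sqrt T}{4DV}\big(f(\bar w_T)-f(w^*)\big)\right)\le 2e^{1/4}.$$

In particular, the error of one run has an exponential tail. Under a second-moment assumption, the bounds for unclipped projected SGD with constant steplengths in [3, Eq. (8)] and [9, Section 3.1] are polynomial in the inverse failure probability. The lower bounds in those papers concern iterations without projection, so they do not conflict with Theorem 1.

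### 1.2 Confidence of an Aggregate of Runs

Let $\bar w_T^1,\dots,\bar w_T^M$ be the averages from $M$ independent runs of (1), and put $\bar w_M^\circ:=\frac1M\sum_{i=1}^M\bar w_T^i$. The next statement is the main theorem of [5]. Appendix B derives it from Theorem 1 by Markov's inequality.

**Theorem 2 (Confidence of an Aggregate Average).** *Let $\epsilon>0$ and $\beta\in(0,1)$, and take*

$$T=\left\lceil\frac{32(DV)^2}{\epsilon^2}\right\rceil,\qquad M=\left\lceil\frac{8(DV)^2}{\epsilon^2}\ln\frac1{1-\beta}\right\rceil .$$

*Then $\mathbb P\big(f(\bar w_M^\circ)-f(w^*)\ge\epsilon\big)\le1-\beta$.*

The proof gives more. With this $T$, the failure probability is at most $e^{-0.47M}$ for every $M$. Thus $\lceil 2.13\ln\frac1{1-\beta}\rceil$ runs are enough, whatever the value of $\epsilon$.

A number of runs independent of $\epsilon$ was obtained earlier by Dvurechensky, Gasnikov and Lagunovskaya [2, Theorem 1], which is the closest result to this strengthening that we know. It uses constant steplengths and tail conditions stronger than (2), and takes a large-deviation theorem for a single run as an input.

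## 2 Comparison of Proofs

We know of two earlier routes to results like Theorem 2. Both start, as we do, by expanding $\|w_{t+1}-w^*\|^2$.

- The route of [5, 8] sums the expansion to bound the expected error of a run. It then bounds the range of that error and applies Hoeffding's inequality across the runs.
- The martingale route of [1, 7], on which [2] rests, bounds the error by a regret term plus a noise martingale. It estimates the first along each path and the second by an inequality of Azuma type.

Written out in full, each route needs a second-order estimate of a moment generating function, such as Hoeffding's lemma, in addition to the analysis of SGD. In our proof the noise is averaged out in the first inequality and never reappears. The only estimate of the exponential function is $1+x\le e^x$.

The new proof also repairs a constant. The argument in [5] quotes the pathwise regret bound $2\sqrt2DV\sqrt T$, which can fail for the steplengths (1); see Appendix C. With the standard bound $3DV\sqrt T$ in its place, that argument gives about $9.07$ instead of $8$ in the formula for $M$. Appendices A and B establish the theorem as originally stated, and do not depend on Appendix C.

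## A Moment Bound for a Single Average

We prove Theorem 1. Inequality (4) below is the standard first step for SGD [7], and weighting squared distances by $\sqrt t$ comes from [10]. The underlying principle, that a nonnegative cost with bounded expected remainder has an exponential moment, goes back to Khas'minskii [4]; see [6] for related hitting-time bounds. Our contribution is the potential $h_t$ that applies this principle directly to SGD. No result from these papers is assumed.

*Proof.* Dividing points by $D$, subgradients by $V$, and function values by $DV$, we may assume $D=V=1$. Then $\eta_t=1/\sqrt t$, and (2) gives, for all $w\in\mathcal W$,

$$0\le f(w)-f(w^*)\le\langle g(w),w-w^*\rangle\le\|w-w^*\|\le2. \tag{3}$$

Write $\Delta_t:=f(w_t)-f(w^*)$, and let $\mathbb E_t$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. Projection onto $\mathcal W$ does not increase the distance to $w^*$. Expanding the square and using (2) and (3) therefore gives

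$$\mathbb E_t\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\frac{2\Delta_t}{\sqrt t}+\frac1t. \tag{4}$$

For $1\le t\le T+1$, define

$$q_t:=\frac{4-\|w_t-w^*\|^2}{8}\in\left[0,\tfrac12\right],\qquad h_t:=1-\sqrt{\frac{t-1}{T}}\;q_t\in\left[\tfrac12,1\right].$$

Put $\lambda:=1/(4\sqrt T)$ and $b_t:=\lambda(\sqrt t-\sqrt{t-1})$, so that $b_t\ge\lambda/(2\sqrt t)$. For $t\le T$,

$$
\begin{aligned}
\mathbb E_th_{t+1}
&\le 1-\sqrt{t/T}\;q_t+b_t-\lambda\Delta_t &&\text{by (4)}\\
&=h_t+(1-4q_t)\,b_t-\lambda\Delta_t\\
&\le h_t\,(1+b_t-\lambda\Delta_t) &&\text{since } 1-4q_t\le h_t\le1 \text{ and } b_t,\Delta_t\ge0\\
&\le h_t\,e^{\,b_t-\lambda\Delta_t}.
\end{aligned}
$$

Multiply by $e^{\lambda(\Delta_1+\dots+\Delta_t)}$, which is determined by $\xi_1,\dots,\xi_{t-1}$, take expectations, and iterate over $t$. This yields

$$\mathbb E\big[h_{T+1}\,e^{\lambda(\Delta_1+\dots+\Delta_T)}\big]\le h_1\,e^{b_1+\dots+b_T}=e^{1/4}.$$

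The theorem follows because $h_{T+1}\ge\frac12$ and, by convexity, $\Delta_1+\dots+\Delta_T\ge T\big(f(\bar w_T)-f(w^*)\big)$. □

## B Tail Bound for an Aggregate Average

We prove Theorem 2. The normalization $D=V=1$ remains in force, so $\epsilon$ is measured in units of $DV$.

*Proof.* By convexity, $f(\bar w_M^\circ)\le\frac1M\sum_{i=1}^Mf(\bar w_T^i)$. Markov's inequality, independence of the runs, Theorem 1, and $\epsilon\sqrt T/4\ge\sqrt2$ give

$$
\begin{aligned}
\mathbb P\big(f(\bar w_M^\circ)-f(w^*)\ge\epsilon\big)
&\le e^{-M\epsilon\sqrt T/4}\prod_{i=1}^M\mathbb E\,e^{\sqrt T\,(f(\bar w_T^i)-f(w^*))/4}\\
&\le\big(2e^{1/4-\sqrt2}\big)^M\le e^{-0.47M},
\end{aligned}
$$

since $\sqrt2-\frac14-\ln2=0.471\ldots$

If $\epsilon\le1.9$, then $\epsilon^2/8<0.47$, so the probability is at most $e^{-M\epsilon^2/8}\le1-\beta$.

If $\epsilon>1.9$, the event is empty. Indeed $T\le9$, and by (3) every run has $\Delta_1\le\|w_1-w^*\|\le1$ and $\Delta_t\le2$. Hence $f(\bar w_M^\circ)-f(w^*)\le2-1/T\le17/9<\epsilon$. □

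## C Regret Constant for a Single Run

This appendix justifies the remark at the end of Section 2. We show that for large $T$ the regret $R_T:=\sum_{t=1}^T\big(F(w_t;\xi_t)-F(w^*;\xi_t)\big)$ can exceed $2\sqrt2DV\sqrt T$ with positive probability. The example concerns only the pathwise bound [5, Theorem 1], not the bound in expectation deduced from it.

*Proof.* Take $\mathcal W=[-1,1]$, $w_1=0$, and $F(w;\xi)=\xi w$, where $\xi=1$ with probability $2/3$ and $\xi=-1$ otherwise. Then $D=V=1$ and $w^*=-1$. Each step moves left or right by $1/\sqrt t$ before projection, and every finite sequence of directions has positive probability.

Let $K=\lceil2\sqrt T\rceil$. Consider the path that prefers to move right during the first $T-K$ steps and left during the last $K$. It takes the opposite direction only when the preferred move would leave $\mathcal W$. The projection is then never active, so with $a_t:=(w_t+1)^2$ we have exactly

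$$2R_T=\sum_{t=1}^T\left(\sqrt t\,(a_t-a_{t+1})+\frac1{\sqrt t}\right)=\sum_{t=1}^T(\sqrt t-\sqrt{t-1})\,a_t-\sqrt T\,a_{T+1}+\sum_{t=1}^T\frac1{\sqrt t}.$$

After a forced move at time $t$, the point $w_{t+1}$ is within $2/\sqrt t$ of the preferred endpoint. Once this bound holds it persists for the rest of the phase, because $2/\sqrt{t-1}-1/\sqrt t\le2/\sqrt t$ for $t\ge2$.

Since $w_2=1$, we get $a_t=4-O(1/\sqrt t)$ throughout the first phase. The last $K$ steps have total length greater than $2$, so one of them is forced, and $a_{T+1}\le4/T$. Consequently $R_T\ge(3-o(1))\sqrt T$, which exceeds $2\sqrt2\sqrt T$ for large $T$. □
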